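\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem*{condprime}{Condition 2$'$}
\newtheorem{remark}{Remark}

\newcommand{\B}{\mathcal{B}^{*}}
\newcommand{\Hs}{\mathcal{H}^{*}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}

\title{Identifiability in Exploratory Bi-factor Analysis:\\ A Three-row Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a bi-factor model, each observed variable loads on a general factor and on one of several group factors. An exploratory analysis must also learn which variables belong to which group, and so needs this structure to be determined by the covariance matrix. \citet{qiao2025a} proved that, under two conditions, the structure and the parameters are determined up to the signs and labels of the factors. Their proof goes through the ways in which a true group could be split and solves equations in rotation angles. We give a short proof of the same theorem that needs neither device. If a group column of a competing loading matrix involved the true general column, then three linearly independent rows of the true loading matrix would become dependent under an invertible transformation. Once this is excluded, one block multiplication gives the result. The argument also works under a weaker rank condition, which we show to be necessary.

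\bigskip
\noindent
Keywords: Bi-factor model, exploratory bi-factor analysis, identifiability, rotational indeterminacy
\end{abstract}

\section{Introduction}\label{sec:intro}

The bi-factor model goes back to \citet{holzinger1937}. It explains the dependence among observed variables by one general factor and $G$ group factors, each attached to its own cluster of variables, and it is a common tool for measuring constructs with several facets \citep[see, e.g.,][]{reise2012}. A confirmatory analysis takes the clusters as given. An exploratory analysis learns them, either by rotation \citep{jennrich2011,jennrich2012} or by constrained optimisation \citep{qiao2025a}. Learning the clusters is meaningful only if two different clusterings cannot produce the same covariance matrix.

Much of the identifiability theory concerns known clusters. \citet{fang2021} studied bi-factor models with uncorrelated and with correlated group factors, and \citet{cui2026} characterised identifiability for general, pre-specified block structures. For unknown clusters and correlated group factors, identifiability is Theorem~1 of \citet{qiao2025a}, the main theorem of that paper. \citet{qiao2025b} later treated unknown hierarchical structures. That result assumes orthogonal factors and a rank condition on every cluster, so it does not contain the earlier one.

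The original proof, which is the only one we know of, compares blocks of the covariance matrix cluster by cluster. It first rules out a splitting of one distinguished cluster. It then introduces a rotation angle to rule out a splitting of a second cluster, solves a trigonometric system to fix the angles of both, and finally extends the conclusion to the remaining clusters. The zero pattern and the factor correlations are handled together throughout, so the equations are nonlinear and depend on the case at hand.

This paper makes two contributions. The main one is a proof of the full theorem that deals with the zero pattern first, by a linear argument about three rows of the loading matrix, and uses the constraints on the correlations only at the end. The proof has no case distinction and uses only elementary linear algebra. Second, the argument shows how much of the rank condition is needed, which leads to a necessary and sufficient version of the theorem.

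Two ingredients are borrowed. Relating two factor solutions by an invertible matrix is classical \citep[see, e.g.,][]{anderson1956}. The idea that a mixture of sparse vectors has too many nonzero entries is familiar from uniqueness proofs in dictionary learning \citep{spielman2012}; see \citet{cohen2019} for a deterministic form based on counting points in hyperplanes. What we add is the observation that, for the bi-factor pattern, three rows settle the matter.

Section~\ref{sec:id} sets up the model and states the results, and Section~\ref{sec:diss} discusses their scope. Complete proofs are in the appendix. The proof of the main theorem, in Appendix~\ref{app:main}, can be read directly after Section~\ref{subsec:model}.

\section{Identifiability of the Exploratory Bi-factor Model}\label{sec:id}

\subsection{Model Structure and the Identifiability Theorem}\label{subsec:model}

We use the notation of \citet{qiao2025a}. There are $J$ observed variables and a known number $G$ of group factors. The covariance matrix is modelled as
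\[
\Sigma=\Lambda\Phi\Lambda^{\top}+\Psi ,
\]
where $\Lambda=(\lambda_{jk})$ is a $J\times(G+1)$ loading matrix. We call its first column the general column and the others the group columns. A triple $(\Lambda,\Phi,\Psi)$ is \emph{admissible} if it satisfies the bi-factor constraints:
\begin{itemize}
\item[(C1)] each row of $\Lambda$ has at most one nonzero entry in the group columns;
\item[(C2)] $\Phi=\diag(1,R)$, where $R$ is a positive definite $G\times G$ correlation matrix;
\item[(C3)] $\Psi$ is diagonal.
\end{itemize}

The true parameters $\Lambda^{*}$, $\Phi^{*}=\diag(1,R^{*})$ and $\Psi^{*}$ form an admissible triple with covariance matrix $\Sigma^{*}$. The true clusters
\[
\B_g=\{j:\lambda^{*}_{j,g+1}\neq0\},\qquad g=1,\ldots,G,
\]
partition $\{1,\ldots,J\}$ into nonempty sets. Two variables form an \emph{independent pair} if they lie in the same true cluster and their rows of $\Lambda^{*}$ are linearly independent. Let $\Hs$ be the set of $g$ for which $\B_g$ contains an independent pair. Equivalently, $g\in\Hs$ when the submatrix of $\Lambda^{*}$ with rows $\B_g$ and columns $\{1,g+1\}$ has rank 2.

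Among $(G+1)\times(G+1)$ matrices, write $\mathcal{D}$ for the diagonal matrices with diagonal entries $\pm1$, and $\mathcal{P}$ for the permutation matrices with $P_{11}=1$. The two conditions below are those of \citet{qiao2025a}.

\begin{condition}\label{cond:sep}
Every admissible triple with $\Lambda\Phi\Lambda^{\top}+\Psi=\Sigma^{*}$ has $\Lambda\Phi\Lambda^{\top}=\Lambda^{*}\Phi^{*}(\Lambda^{*})^{\top}$ and $\Psi=\Psi^{*}$.
\end{condition}

\begin{condition}\label{cond:rank}
The set $\Hs$ has at least two elements. For one of them, $g_1$, the cluster $\B_{g_1}$ has at least three variables, every two of which form an independent pair.
\end{condition}

\begin{theorem}[\citealp{qiao2025a}]\label{thm:main}
Under Conditions~\ref{cond:sep} and~\ref{cond:rank}, every admissible triple with $\Lambda\Phi\Lambda^{\top}+\Psi=\Sigma^{*}$ satisfies
\[
\Lambda=\Lambda^{*}PD\qquad\text{and}\qquad\Phi=DP^{\top}\Phi^{*}PD
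\]
for some $P\in\mathcal{P}$ and $D\in\mathcal{D}$.
\end{theorem}

Appendix~\ref{app:main} contains the new proof.

\begin{remark}
The idea is to write $\Lambda=\Lambda^{*}T$ and ask whether a group column of $\Lambda$ can involve the general column of $\Lambda^{*}$. Such a column would be nonzero on at least one member of every independent pair, and hence on three variables whose rows are linearly independent. But the rows of variables sharing a group factor span at most a plane. The proof never needs to describe the clusters of the competing solution.
\end{remark}

\begin{remark}
Condition~\ref{cond:sep} is applied only to the triple under consideration, and positive definiteness is used only for $\Phi^{*}$. The proof is therefore unchanged under other conventions for the competing triples, such as allowing a singular $\Phi$, requiring positive unique variances, or requiring exactly one nonzero group loading in each row.
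\end{remark}

\subsection{A Necessary and Sufficient Condition}\label{subsec:sharp}

Call the true parameters \emph{identifiable} if the conclusion of Theorem~\ref{thm:main} holds. The three independent rows in the proof can come from two clusters, as under Condition~\ref{cond:rank}, or from three. This suggests the following weaker condition.

\begin{condprime}
Either (a) $|\Hs|\geq2$ and some true cluster contains three variables, every two of which form an independent pair, or (b) $|\Hs|\geq3$.
\end{condprime}

\begin{theorem}\label{thm:sharp}
The true parameters are identifiable if and only if Conditions~\ref{cond:sep} and~2$'$ hold.
\end{theorem}

This is proved in Appendix~\ref{app:sharp}. It plays no part in the proof of Theorem~\ref{thm:main}.

\begin{remark}
\citet[Remark~2]{qiao2025a} note that Condition~\ref{cond:sep} holds if every cluster has at least three variables and $|\Hs|\geq3$. By Theorem~\ref{thm:sharp}, these two requirements give identifiability by themselves, with no need to check Condition~\ref{cond:rank}.
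\end{remark}

\begin{remark}
The failure of identifiability when $|\Hs|\leq1$ is caused by proportional general and group loadings, a difficulty already known in the confirmatory setting \citep[see][]{fang2021}. The failure when $|\Hs|=2$ comes from regrouping the variables. For example, let
\[
\Lambda^{*}=\begin{pmatrix}1&1&0\\1&-1&0\\1&0&1\\1&0&-1\end{pmatrix},
\qquad
\Lambda=\frac{1}{\sqrt2}\begin{pmatrix}1&\sqrt3&0\\-1&0&\sqrt3\\-1&\sqrt3&0\\1&0&\sqrt3\end{pmatrix},
\]
and let the correlation between the group factors be $0$ in $\Phi^{*}$ and $1/3$ in $\Phi$. Then $\Lambda\Phi\Lambda^{\top}=\Lambda^{*}\Phi^{*}(\Lambda^{*})^{\top}$, although the clusters are $\{1,2\},\{3,4\}$ in one model and $\{1,3\},\{2,4\}$ in the other. Repeating the rows gives examples with arbitrarily large clusters.
\end{remark}

\section{Discussions}\label{sec:diss}

We have given a short proof that a bi-factor model with unknown clusters is identifiable, and found the exact rank condition for this to hold. The proof separates the roles of the two constraints. The zero pattern (C1) determines the clusters, and the group columns up to scale, from the column space of the loading matrix alone. The constraint (C2) then fixes the general column and the scales.

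Like the original theorem, our results take $G$ as known and treat the separation of common and unique variances, Condition~\ref{cond:sep}, as a hypothesis. We have not characterised that condition in terms of the loadings. It would also be useful to know whether a similar argument, applied layer by layer, simplifies the hierarchical result of \citet{qiao2025b}.

\vspace{1cm}
\appendix
\noindent{\Large Appendix}
\numberwithin{equation}{section}

\section{Technical Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

For any $t\in\mathbb{R}^{G+1}$ and $j\in\B_g$,
\begin{equation}\label{eq:entry}
(\Lambda^{*}t)_j=\lambda^{*}_{j1}t_1+\lambda^{*}_{j,g+1}t_{g+1},\qquad\text{with }\lambda^{*}_{j,g+1}\neq0 .
\end{equation}
Two independent homogeneous equations in $(t_1,t_{g+1})$ have only the zero solution. Hence:
\begin{equation}\label{eq:pair}
\text{if $\Lambda^{*}t$ vanishes on both members of an independent pair, then $t_1=0$.}
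\end{equation}

\medskip\noindent
\emph{Step 1: $\Lambda=\Lambda^{*}T$ and $T\Phi T^{\top}=\Phi^{*}$ for an invertible matrix $T$.}
If $\Lambda^{*}t=0$, then $t_1=0$ by \eqref{eq:pair}, and then $t=0$ by \eqref{eq:entry}. So $\Lambda^{*}$ has rank $G+1$. By Condition~\ref{cond:sep},
\[
\Lambda\Phi\Lambda^{\top}=\Lambda^{*}\Phi^{*}(\Lambda^{*})^{\top},
\]
and this matrix has rank $G+1$ because $\Phi^{*}$ is positive definite. Its column space lies in those of $\Lambda$ and $\Lambda^{*}$, and so equals both. Thus $\Lambda=\Lambda^{*}T$ with $T$ invertible. Substituting this in the display and cancelling $\Lambda^{*}$ with a left inverse gives $T\Phi T^{\top}=\Phi^{*}$.

\medskip\noindent
\emph{Step 2: $T_{1k}=0$ for every $k\geq2$.}
Suppose that $T_{1k}\neq0$ for some $k\geq2$. By \eqref{eq:pair}, applied to column $k$ of $T$, every independent pair contains a variable $j$ with $\lambda_{jk}\neq0$. By Condition~\ref{cond:rank}, we can therefore choose two such variables in $\B_{g_1}$ and a third in $\B_{g_2}$, where $g_2\in\Hs\setminus\{g_1\}$. Their three rows of $\Lambda^{*}$ are linearly independent, since the first two are independent and only the third is nonzero in column $g_2+1$. Their three rows of $\Lambda=\Lambda^{*}T$ are linearly dependent, since by (C1) they vanish outside columns $1$ and $k$. This contradicts the invertibility of $T$.

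\medskip\noindent
\emph{Step 3: $T=PD$.}
By Step 2, $T=\left(\begin{smallmatrix}a&0\\ v&M\end{smallmatrix}\right)$ for a scalar $a$, a vector $v$ and an invertible $G\times G$ matrix $M$. The equation $T\Phi T^{\top}=\Phi^{*}$ reads
\[
\begin{pmatrix}a^{2}&av^{\top}\\ av&vv^{\top}+MRM^{\top}\end{pmatrix}
=\begin{pmatrix}1&0\\0&R^{*}\end{pmatrix},
\]
so $a=\pm1$, $v=0$ and $MRM^{\top}=R^{*}$. For $j\in\B_g$, the vector $(\lambda_{j2},\ldots,\lambda_{j,G+1})$ is $\lambda^{*}_{j,g+1}$ times row $g$ of $M$. By (C1) and the invertibility of $M$, each row of $M$ thus has exactly one nonzero entry, and these entries lie in different columns. They equal $\pm1$, because $R$ and $MRM^{\top}$ both have unit diagonal. Hence $T=PD$ with $P\in\mathcal{P}$ and $D\in\mathcal{D}$, so that $\Lambda=\Lambda^{*}PD$ and $\Phi=T^{-1}\Phi^{*}(T^{-1})^{\top}=DP^{\top}\Phi^{*}PD$. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

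\emph{Sufficiency.}
In Appendix~\ref{app:main}, Step 1 needs only one independent pair, and Step 3 does not use Condition~\ref{cond:rank}. Under part (a) of Condition~2$'$, Step 2 applies with the first two variables chosen from the three given ones. Under part (b), choose one variable with $\lambda_{jk}\neq0$ from each of three clusters indexed by $\Hs$. Each of their rows of $\Lambda^{*}$ is nonzero in a column where the other two vanish. These rows are thus linearly independent, and Step 2 ends as before.

\medskip\noindent
\emph{Necessity.}
The conclusion of Theorem~\ref{thm:main} implies Condition~\ref{cond:sep} by substitution. Suppose that Condition~2$'$ fails. After relabelling the groups, one of the following holds:
\begin{enumerate}
\item[(i)] $\Hs\subset\{1\}$;
\item[(ii)] $\Hs=\{1,2\}$, and within each of $\B_1$ and $\B_2$ the rows of $\Lambda^{*}$ lie on exactly two lines through the origin.
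\end{enumerate}
Take a basis $e_0,\ldots,e_G$ of $\mathbb{R}^{G+1}$ with Gram matrix $\Phi^{*}$, and put $x_j=\lambda^{*}_{j1}e_0+\lambda^{*}_{j,g+1}e_g$ for $j\in\B_g$. The Gram matrix of $x_1,\ldots,x_J$ is $\Lambda^{*}\Phi^{*}(\Lambda^{*})^{\top}$. Let $m=1$ in case (i) and $m=2$ in case (ii), and let $W=\spn(e_0,\ldots,e_m)$. Call a basis $f_0,\ldots,f_m$ of $W$ \emph{suitable} if it consists of unit vectors, $f_0$ is orthogonal to the others, and each $x_j$ with $j\in\bigcup_{g\leq m}\B_g$ lies in $\spn(f_0,f_h)$ for some $1\leq h\leq m$.

Every suitable basis yields an admissible triple with covariance matrix $\Sigma^{*}$. Indeed, for $g>m$ we have $g\notin\Hs$, so the $x_j$ with $j\in\B_g$ are multiples of a single vector $c_ge_0+e_g\notin W$. Let $f_g$ be the normalised component of this vector orthogonal to $f_0$. Then these $x_j$ lie in $\spn(f_0,f_g)$. Modulo $W$, the vector $f_g$ is a nonzero multiple of $e_g$, so $f_0,\ldots,f_G$ is a basis of $\mathbb{R}^{G+1}$. Take $\Phi$ to be its Gram matrix, row $j$ of $\Lambda$ to be the coordinates of $x_j$ in it, and $\Psi=\Psi^{*}$. It remains to find a suitable basis for which $\Lambda$ is not of the form $\Lambda^{*}PD$.

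In case (i), every orthonormal basis of the plane $W$ is suitable. For $j\in\B_1$, the vector $x_j$ is nonzero and lies in $W$, so $\lambda_{j1}=\langle x_j,f_0\rangle$ takes infinitely many values as $f_0$ varies. Identifiability would allow only $\pm\lambda^{*}_{j1}$.

In case (ii), let $u_1,u_2$ span the two lines containing the $x_j$ with $j\in\B_1$, and let $w_1,w_2$ do the same for $\B_2$. The planes $W_h=\spn(u_h,w_h)$, $h=1,2$, together span the three-dimensional space $W$, so they meet in a line. Let $f_0$ be a unit vector on this line, and let $f_h$ be a unit vector in $W_h$ orthogonal to $f_0$. This basis is suitable. A variable on the line of $u_h$ has zero loading on every group factor other than $f_h$. Since $\B_1$ has variables on both lines, no group column of $\Lambda$ is nonzero throughout $\B_1$. Every matrix $\Lambda^{*}PD$ has such a column, so the parameters are not identifiable. \qed

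\begin{thebibliography}{}

\bibitem[Anderson and Rubin(1956)]{anderson1956}
Anderson, T.~W. and Rubin, H. (1956).
Statistical inference in factor analysis.
In \emph{Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability}, volume~5, pages 111--150.

\bibitem[Cohen and Gillis(2019)]{cohen2019}
Cohen, J.~E. and Gillis, N. (2019).
Identifiability of complete dictionary learning.
\emph{SIAM Journal on Mathematics of Data Science}, 1:518--536. arXiv:1808.08765.

\bibitem[Cui and Xu(2026)]{cui2026}
Cui, C. and Xu, G. (2026).
Statistical analysis of block structured latent variable models.
arXiv:2608.10328.

\bibitem[Fang et~al.(2021)]{fang2021}
Fang, G., Guo, J., Xu, X., Ying, Z., and Zhang, S. (2021).
Identifiability of bifactor models.
\emph{Statistica Sinica}, 31:2309--2330.

\bibitem[Holzinger and Swineford(1937)]{holzinger1937}
Holzinger, K.~J. and Swineford, F. (1937).
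The bi-factor method.
\emph{Psychometrika}, 2:41--54.

\bibitem[Jennrich and Bentler(2011)]{jennrich2011}
Jennrich, R.~I. and Bentler, P.~M. (2011).
Exploratory bi-factor analysis.
\emph{Psychometrika}, 76:537--549.

\bibitem[Jennrich and Bentler(2012)]{jennrich2012}
Jennrich, R.~I. and Bentler, P.~M. (2012).
Exploratory bi-factor analysis: The oblique case.
\emph{Psychometrika}, 77:442--454.

\bibitem[Qiao et~al.(2025a)]{qiao2025a}
Qiao, J., Chen, Y., and Ying, Z. (2025a).
Exact exploratory bi-factor analysis: A constraint-based optimisation approach.
\emph{Psychometrika}. arXiv:2409.00679; numbering here refers to the arXiv version.

\bibitem[Qiao et~al.(2025b)]{qiao2025b}
Qiao, J., Chen, Y., and Ying, Z. (2025b).
Exploratory hierarchical factor analysis with an application to psychological measurement.
arXiv:2505.09043.

\bibitem[Reise(2012)]{reise2012}
Reise, S.~P. (2012).
The rediscovery of bifactor measurement models.
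\emph{Multivariate Behavioral Research}, 47:667--696.

\bibitem[Spielman et~al.(2012)]{spielman2012}
Spielman, D.~A., Wang, H., and Wright, J. (2012).
Exact recovery of sparsely-used dictionaries.
In \emph{Proceedings of the 25th Annual Conference on Learning Theory}. arXiv:1206.5882.

\end{thebibliography}

\end{document}
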